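# The convergence threshold of the simplified modulus-based Gauss–Seidel and AOR iteration methods for symmetric complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the system matrix of a complementarity problem be symmetric of order $n$, with positive diagonal part $D$ and Jacobi spectral radius at most $\varepsilon<1$. We determine how small $\varepsilon$ must be for the simplified modulus-based Gauss–Seidel method to converge on all such problems from every initial vector. For linear problems and the parameter matrix $\Phi=D$, the threshold is asymptotic to $\sqrt{2\pi/\ln n}$. In particular, the method can fail for positive definite matrices arbitrarily close to the identity. For fixed $\varepsilon>0$ and $\Phi=\phi D$ with $\phi\ge1$, the required parameter $\phi$ has order $(\ln n)^{2/3}$. Both orders persist for diagonal nonlinear terms with Lipschitz constants $\psi a_{ii}$, where $\psi$ is fixed and $\varepsilon+\psi<1$. Corresponding results are proved for AOR splittings with $\nu>0$ and $0<\omega<2$, and for the classical modulus-based method.

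**Keywords:** nonlinear complementarity; modulus-based iteration; Gauss–Seidel splitting; triangular truncation; convergence threshold

**Mathematics Subject Classification:** 65F10, 90C33, 15A60

## 1. Introduction

Consider the nonlinear complementarity problem (NCP) of finding $z\in R^n$ with

$$z\ge0,\qquad w(z):=Az+\varphi(z)\ge0,\qquad z^{\mathrm T}w(z)=0,\tag{1.1}$$

where $\varphi(z)=(\varphi_1(z_1),\dots,\varphi_n(z_n))^{\mathrm T}$. A constant $\varphi$ gives the linear complementarity problem (LCP). We write $A=D-L-U$, with $D$ diagonal and $L$, $U$ strictly lower and upper triangular.

The modulus-based matrix splitting (MMS) method was introduced for the LCP by Bai [1] and applied to (1.1) by Xia and Li [2]. Wu and Li [3] gave a variant without an auxiliary vector. Fang [4] extended it to (1.1) as the simplified modulus-based matrix splitting (SMMS) method. The convergence conditions in these papers come from contraction estimates, either in a norm or entrywise. See also [5] and the survey [6].

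The experiments in [4] favour the Gauss–Seidel version (SMGS), and Example 4.1 there runs it with $\Phi=D$ on a symmetric positive definite matrix. However, the theory in [4] makes no use of symmetry for this splitting. Its Theorem 3.3 needs a symmetric splitting matrix, and its results on triangular splittings need $\rho(D^{-1}(|L|+|U|))<1$. This suggests the following question.

*For symmetric $A$, can the absolute values be dropped? If not, how small must $\rho(D^{-1}(L+U))$ be?*

For the LCP, they can be dropped for the Jacobi version, and projected SOR even converges for every symmetric positive definite matrix [7, 8]. We show that SMGS behaves differently. Suppose that $A$ is symmetric with positive diagonal, $\rho(D^{-1}(L+U))\le\varepsilon<1$, and $\Phi=\phi D$ with $\phi\ge1$. Up to constant factors, the boundary of guaranteed convergence for the LCP is

$$\varepsilon^2\ln n\asymp\phi^{3/2}.\tag{1.2}$$

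For $\phi=1$ it is $\varepsilon^2\ln n=2\pi+o(1)$. In comparison, the conditions of [4] cover all these problems only if $\varepsilon\le(2\pi+o(1))/\ln n$. The convergence proofs also allow a nonlinear term.

The logarithm comes from triangular truncation, whose norm is asymptotic to $\pi^{-1}\ln n$ [9, 10]. Oswald [11] showed that it can slow down SOR for linear systems; see also [12]. Here it destroys convergence. We are not aware of earlier thresholds of this kind for either modulus-based method. The main results are in Section 3, and Section 4 compares and evaluates the conditions.

## 2. The SMMS and MMS iteration methods

Throughout, $\|\cdot\|$ is the 2-norm and $x_+=\max(x,0)$. Let $A=F-G$, and let $\Phi$ be a positive diagonal matrix. The SMMS method [4] is

$$(\Phi+F)z^{(k+1)}=Gz^{(k)}+|(A-\Phi)z^{(k)}+\varphi(z^{(k)})|-\varphi(z^{(k)}).$$

The MMS method [1, 2], with its inessential scaling constant set to $2$, is

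$$(\Phi+F)x^{(k+1)}=Gx^{(k)}+(\Phi-A)|x^{(k)}|-2\varphi(z^{(k)}),\qquad z^{(k)}=x^{(k)}_+.$$

If we put $x^{(k)}=z^{(k)}$ for SMMS, both methods become

$$(\Phi+F)(x^{(k+1)}-x^{(k)})=-2R(x^{(k)}),\qquad
R(x)=\begin{cases}\min(\Phi x,w(x))&\text{(SMMS)},\\ w(x_+)+\Phi(x-x_+)&\text{(MMS)}.\end{cases}\tag{2.1}$$

The choice $F=(D-\omega L)/\nu$ gives the accelerated overrelaxation methods SMAOR and MAOR. For $\nu=\omega=1$ they are the Gauss–Seidel methods SMGS and MGS.

For $\varepsilon,\psi\ge0$ with $\varepsilon+\psi<1$, let $\mathcal P_n(\varepsilon,\psi)$ be the class of problems (1.1) of order $n$ such that

- $A$ is symmetric with positive diagonal, and $\rho(D^{-1}(L+U))\le\varepsilon$;
- each $\varphi_i:R\to R$ is Lipschitz with constant $\psi a_{ii}$.

A method *converges on* this class if $z^{(k)}$ tends to the solution for every problem in the class and every initial vector.

We always take $\Phi=\phi D$ with $\phi\ge1$. Replacing $x$ by $D^{1/2}x$ and $w$ by $D^{-1/2}w$ preserves the class, the iteration (2.1) and the AOR form. We may therefore assume that

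$$D=I,\qquad A=I-E,\qquad E=L+L^{\mathrm T},\qquad\|E\|\le\varepsilon.\tag{2.2}$$

Set

$$\eta=\varepsilon+\psi,\qquad m=1-\eta,\qquad h=\max(\phi,1+\psi).$$

Then $w(z)=z+v(z)$, where $v$ is Lipschitz with constant $\eta$. Thus $w$ is the gradient of the $m$-strongly convex function

$$J(z)=\tfrac12z^{\mathrm T}Az+\sum_i\int_0^{z_i}\varphi_i(t)\,dt.$$

Problem (1.1) has a unique solution $z^*$, the minimizer of $J$ on $z\ge0$. Put $x^*=z^*$ for SMMS and $x^*=z^*-w(z^*)/\phi$ for MMS, so that $R(x^*)=0$.

The first lemma says that $R$ is close to a gradient, with an error bound that does not involve $\psi$.

**Lemma 2.1.** *For either method there is a $C^1$ function $f$, with $f(x^*)=0$ and $\nabla f(x^*)=0$, such that for all $x$ and $d$,*

$$\tfrac m2\|d\|^2\le f(x+d)-f(x)-\nabla f(x)^{\mathrm T}d\le\tfrac12d^{\mathrm T}(hI-\tfrac12E)d,\tag{2.3}$$

$$\|R(x)-\nabla f(x)\|\le\tfrac\varepsilon2\|x-x^*\|,\qquad\|R(x)\|\ge m\|x-x^*\|.\tag{2.4}$$

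*Proof.* Let $e=x-x^*$ and

$$R_0(x)=\begin{cases}\min(\phi x,\;x+\varphi(x)-Ez^*)&\text{(SMMS)},\\ x_++\varphi(x_+)+\phi(x-x_+)-Ez^*&\text{(MMS)}.\end{cases}$$

Then $R_0(x^*)=0$. The $i$th component of $R_0$ depends only on $x_i$, and its difference quotients lie in $[1-\psi,h]$. Hence $R_0(x)-\frac12Ee$ is the gradient of a function $f$ with $f(x^*)=0$, and (2.3) holds.

For some diagonal matrix $\Theta=\Theta(x)$ with entries in $[0,1]$, we have $R=R_0-\Theta Ee$ for SMMS and $R=R_0-E\Theta e$ for MMS. Now (2.4) follows from $\|\Theta-\frac12I\|\le\frac12$ and $\|R_0(x)\|\ge(1-\psi)\|e\|$. □

The next estimate is classical [9, 10]. We include a proof to fix the constant.

**Lemma 2.2.** *Under (2.2), $\|L\|\le\varepsilon\Lambda_n$, where $\Lambda_n=\frac12+\frac1\pi(\ln n+2)$.*

*Proof.* Let $t_l=(2l-1)\pi/n$. For $j\ge1$,

$$\cot(t/2)\sin jt=1+2\sum_{a=1}^{j-1}\cos at+\cos jt.$$

Also $\sum_{l=1}^n\cos at_l=0$ for $1\le a<n$. Therefore

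$$\operatorname{sgn}j=\frac1n\sum_{l=1}^n\cot(t_l/2)\sin jt_l\qquad(|j|<n).$$

The matrix with entries $E_{jk}\sin((j-k)t)$ equals $(VEV^*-V^*EV)/(2i)$, where $V=\operatorname{diag}(e^{ijt})$. Its norm is thus at most $\varepsilon$. Pairing $l$ with $n+1-l$ gives

$$\|L-L^{\mathrm T}\|\le\frac\varepsilon n\sum_{l=1}^n|\cot(t_l/2)|\le\frac{4\varepsilon}\pi\sum_{l\le n/2}\frac1{2l-1}\le\frac{2\varepsilon}\pi(\ln n+2).$$

Finally, $2L=E+(L-L^{\mathrm T})$. □

## 3. Convergence analysis

We begin with two convergence conditions for an arbitrary splitting, and then show that they are sharp in order for AOR splittings. Write $F_s=(F+F^{\mathrm T})/2$. In the next two proofs, $x=x^{(k)}$ and $R=R(x)$, a prime denotes the value at step $k+1$, and $d=x'-x$. By (2.1),

$$R^{\mathrm T}d=-\tfrac12d^{\mathrm T}(\phi I+F_s)d,\qquad 2\|R\|\le\|\phi I+F\|\,\|d\|.\tag{3.1}$$

**Theorem 3.1.** *Consider a problem in $\mathcal P_n(\varepsilon,\psi)$ normalized as in (2.2), and let $\mu=\lambda_{\min}(\phi I+F_s+\frac12E)-h$. If*

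$$\varepsilon\|\phi I+F\|<2\mu m,\tag{3.2}$$

*then the SMMS and MMS methods converge linearly from every initial vector.*

*Proof.* Condition (3.2) gives $\mu>0$. Hence $\phi I+F_s$ is positive definite and the iteration is well defined. By (2.4) and (3.1),

$$\|x-x^*\|\le\frac{\|\phi I+F\|}{2m}\|d\|.\tag{3.3}$$

Using (2.3), (2.4) and (3.1), we obtain

$$f(x')-f(x)\le-\frac\mu2\|d\|^2+\frac\varepsilon2\|x-x^*\|\|d\|
\le-\frac12\Big(\mu-\frac{\varepsilon\|\phi I+F\|}{2m}\Big)\|d\|^2.$$

By (2.3), $f(x)$ lies between two positive multiples of $\|x-x^*\|^2$. In view of (3.3), $f(x^{(k)})$ decreases geometrically. □

The second condition is suited to large $\phi$. Its proof uses the objective plus a multiple of the squared residual, a device related to the forward–backward envelope [13].

**Theorem 3.2.** *Consider a problem in $\mathcal P_n(\varepsilon,\psi)$ normalized as in (2.2). Suppose that $\lambda_1=\lambda_{\min}(F_s)>0$ and $\phi>1+\eta$. If*

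$$\eta\|\phi I+F\|<2(\phi-1-\eta)\sqrt{\phi\lambda_1},\tag{3.4}$$

*then the SMMS and MMS methods converge linearly from every initial vector.*

*Proof.* Put $c=1-1/\phi$ and $\theta=\eta/(\phi-1-\eta)$. Since $\|\phi I+F\|\ge\phi+\lambda_1\ge2\sqrt{\phi\lambda_1}$, condition (3.4) gives $\theta<1$. Define

$$(y,u)=\begin{cases}(x-R/\phi,\;w(x)-R)&\text{(SMMS)},\\(x_+,\;\phi(x_+-x))&\text{(MMS)}.\end{cases}$$

In both cases $y,u\ge0$ and $y^{\mathrm T}u=0$. Convexity of $J$ therefore gives

$$J(y')-J(y)\le(w(y')-u')^{\mathrm T}(y'-y).\tag{3.5}$$

Let $a=d-(R'-R)/\phi$.

For SMMS, we have $y'-y=a$ and

$$w(y)-u=cR+v(y)-v(x),\qquad\|v(y)-v(x)\|\le\eta\|R\|/\phi.$$

For MMS, we have $w(y)-u=R$ and

$$c(y'-y)=a+(v(y')-v(y))/\phi.$$

The last identity implies $(\phi-1-\eta)\|y'-y\|\le\phi\|a\|$, so that $\|v(y')-v(y)\|/\phi\le\theta\|a\|$.

Set $c_*=1/c$ for SMMS and $c_*=c$ for MMS. In both cases (3.5) yields

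$$c_*(J(y')-J(y))\le R'^{\mathrm T}a+\theta\|R'\|\|a\|.\tag{3.6}$$

Substituting $R'=R+\phi(d-a)$ and using (3.1), we find

$$R'^{\mathrm T}a+\frac{\|R'\|^2-\|R\|^2}{2\phi}
=R^{\mathrm T}d+\frac\phi2(\|d\|^2-\|a\|^2)
=-\frac12d^{\mathrm T}F_sd-\frac\phi2\|a\|^2.\tag{3.7}$$

Let

$$\mathcal V=c_*(J(y)-J(z^*))+\frac{1-\theta^2}{2\phi}\|R\|^2.$$

Combining (3.6) and (3.7) with $\theta\|R'\|\|a\|-\frac\phi2\|a\|^2\le\frac{\theta^2}{2\phi}\|R'\|^2$, we get

$$\mathcal V'-\mathcal V\le-\frac{\lambda_1}2\|d\|^2+\frac{\theta^2}{2\phi}\|R\|^2
\le-\Big(\frac{2\lambda_1}{\|\phi I+F\|^2}-\frac{\theta^2}{2\phi}\Big)\|R\|^2.$$

The bracket is positive by (3.4). For both methods $\|w(y)-u\|\le\|R\|$, so strong convexity gives

$$0\le J(y)-J(z^*)\le(w(y)-u)^{\mathrm T}(y-z^*)-\frac m2\|y-z^*\|^2\le\frac{\|R\|^2}{2m}.$$

Thus $\mathcal V$ lies between two positive multiples of $\|R\|^2$ and decreases geometrically. The assertion follows from (2.4). □

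We now turn to the AOR splitting, with $\nu>0$ and $0<\omega<2$ fixed. Put

$$p=\phi+1/\nu,\qquad\beta=\omega/\nu,$$

so that $\phi I+F=pI-\beta L$. From (2.2) and Lemma 2.2,

$$\|\phi I+F\|\le p+\beta\varepsilon\Lambda_n,\qquad
\mu\ge p-h-\frac{|1-\beta|\varepsilon}2,\qquad
\lambda_1\ge\frac{1-\omega\varepsilon/2}\nu.\tag{3.8}$$

The next theorem shows that the resulting dependence on $n$ cannot be removed.

**Theorem 3.3.** *Fix $\nu>0$, $0<\omega<2$ and $\alpha>1$. There is an $n_0$ with the following property. Let $n\ge n_0$, $\phi\ge1$ and $0<\varepsilon<1$ satisfy*

$$\omega\varepsilon^2\ln n\ge2\pi\alpha\,\phi\sqrt{1+\nu(\phi-1)}.\tag{3.9}$$

*Then, for each of the SMAOR and MAOR methods, $\mathcal P_n(\varepsilon,0)$ contains*

(i) *a problem whose iteration is affine near $x^*$, with spectral radius greater than $1$;*

(ii) *a problem with initial vectors arbitrarily close to $x^*$ for which $z^{(k)}$ is bounded and does not converge.*

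*Both problems can be chosen with $D=I$ and a strictly complementary solution.*

*Proof.* **Step 1: reduction to a determinant.** Let $E$ be as in (2.2), let $\Theta$ be a diagonal matrix with entries $0$ and $1$, and put $H=\Theta+\phi(I-\Theta)$. With $\mathbf 1=(1,\dots,1)^{\mathrm T}$, take

$$z^*=\Theta\mathbf 1,\qquad\varphi\equiv(I-\Theta)\mathbf 1-Az^*.$$

Then $z^*$ is a strictly complementary solution. Near $x^*$, the SMAOR and MAOR iterations are affine, with matrices

$$K_S=I-2(pI-\beta L)^{-1}(H-\Theta E),\qquad K_M=I-2(pI-\beta L)^{-1}(H-E\Theta).$$

The eigenvalues of $K_S$ are the zeros of

$$\det[(\lambda-1)(pI-\beta L)+2(H-\Theta E)].$$

Transposing this matrix and reversing the order of the indices gives the corresponding matrix for MAOR on the reversed problem. So (i) for SMAOR implies (i) for MAOR.

Next, (i) implies (ii). Replace $E$ by $\vartheta E$ with $0\le\vartheta\le1$. At $\vartheta=0$, the only possible eigenvalues are $1-2/p$ and $1-2\phi/p$, which lie in $(-1,1)$. By continuity, for some $\vartheta$ there is an eigenpair $(\lambda,u)$ with $|\lambda|=1$.

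Here $\lambda\ne1$, because $H\ge I$ and $\|E\|<1$. For MAOR we also have $\Theta u\ne0$, since otherwise triangularity would give $\lambda=1-2\phi/p$. Normalize $u_j=1$ for some $j$, chosen with $\Theta_{jj}=1$ in the MAOR case. For all small $c>0$,

$$x^{(k)}=x^*+c\operatorname{Re}(\lambda^ku)$$

stays in the affine region and is therefore an orbit. The sequence $z_j^{(k)}=z_j^*+c\operatorname{Re}\lambda^k$ has no limit.

It remains to choose $E$ and $\Theta$ so that

$$W(s)=pI-\beta L+(s-1)(H-\Theta E)\tag{3.10}$$

is singular for some $s$ with $\operatorname{Re}s>0$. Indeed, such an $s$ is not $1$, and $(s+1)/(s-1)$ is an eigenvalue of $K_S$ outside the unit circle.

It suffices to do this with a complex Hermitian $E=L+L^*$ of order $2N$, where $N=\lfloor n/4\rfloor$. To pass to real matrices, replace each entry $a+ib$ by $\begin{pmatrix}a&-b\\b&a\end{pmatrix}$. This preserves products, adjoints, norms and strict lower triangularity, and retains all eigenvalues. Zero rows and columns can then be appended to $E$ to reach order $n$.

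We argue along an arbitrary sequence of triples $(n,\phi,\varepsilon)$ satisfying the hypotheses, with $n\to\infty$. To prove that $n_0$ exists, it is enough to succeed along a subsequence.

**Step 2: a Toeplitz matrix.** Let $M=\lfloor N/(\ln n)^6\rfloor$. Set $c_l=\frac1\pi(\frac1l-\frac1M)$ for $1\le l\le M$, and $c_l=0$ for all other integers $l$. Define

$$S=(c_{j-k})_{j,k=1}^N,\qquad T=i(S-S^{\mathrm T}),\qquad\kappa=\sum_lc_l\sim\frac{\ln n}\pi.$$

The symbol of the Hermitian Toeplitz matrix $T$ is $-2\sum_lc_l\sin l\vartheta$. This is a Fejér mean of $(\vartheta-\pi)/\pi$ on $(0,2\pi)$, so $\|T\|\le1$.

Let $\xi=N^{-1/2}\mathbf 1$. All row sums of $S$ lie in $[0,\kappa]$, and at most $M$ of them differ from $\kappa$. The same is true of the column sums. Hence, with $\delta=\kappa\sqrt{M/N}=O(\kappa^{-2})$,

$$\|S\xi-\kappa\xi\|\le\delta,\qquad\|S^{\mathrm T}\xi-\kappa\xi\|\le\delta,\qquad\|T\xi\|\le2\delta.\tag{3.11}$$

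Thus $T$ almost annihilates $\xi$, while its triangular part acts strongly on $\xi$.

**Step 3: the matrix $E$.** Put $t=\sqrt\alpha$, $a_1=p-1$ and $a_2=p-\phi=1/\nu$. Then $a_1\ge a_2$ and $a_1\asymp\phi$. Define $b>0$ and $\chi$ by

$$b^2=\frac{2t\phi\sqrt{a_1a_2}}{\beta\kappa},\qquad\chi=\frac{\beta\kappa b}\phi,
\qquad\text{so that}\qquad\chi b=2t\sqrt{a_1a_2}.\tag{3.12}$$

Since $\sqrt{a_1a_2}/\beta=\sqrt{1+\nu(\phi-1)}/\omega$, hypothesis (3.9) gives $b^2\le(1/t+o(1))\varepsilon^2$. In particular, $b<1$ for large $n$. As $b^2\asymp\phi^{3/2}/\kappa$, it follows that $\phi=O(\kappa^{2/3})$. Consequently

$$b^2/\phi=O(\kappa^{-2/3})\to0,\qquad\chi\delta\le\beta\kappa\delta\to0.\tag{3.13}$$

Let $e_1,e_2$ be the coordinate vectors of $R^2$, and let $\xi_j=\xi\otimes e_j$. We choose

$$Z=\begin{pmatrix}b/\phi&-b^2/(2\phi)\\-b^2/(2\phi)&b\end{pmatrix},\qquad
E=T\otimes Z+b(\xi_1\xi_2^{\mathrm T}+\xi_2\xi_1^{\mathrm T}),\qquad
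\Theta=I\otimes e_1e_1^{\mathrm T}.$$

The matrix $E$ is Hermitian with zero diagonal. With $\Pi=I-\xi\xi^{\mathrm T}$, (3.11) gives $\|T-\Pi T\Pi\|\le4\delta$. The matrix $\Pi T\Pi\otimes Z$ and the rank-two part of $E$ act on orthogonal subspaces. Since $\|Z\|\le b+b^2/(2\phi)$, for large $n$ we have

$$\max(\|Z\|,\|E\|)\le(1+4\delta)\Big(1+\frac b{2\phi}\Big)b\le\varepsilon.$$

The strictly lower triangular part of $E$ is

$$L=iS\otimes Z+L_1,$$

where $L_1$ is the strictly lower triangular part of the rank-two term. That term is entrywise nonnegative, so $\|L_1\|\le b$. Moreover, $L_1$ links only indices of opposite parity.

**Step 4: a zero in the right half-plane.** Set

$$s=i\chi+\frac{a_2}\phi\zeta,\qquad
\Delta=I\otimes\operatorname{diag}(a_1,a_2)^{-1/2},\qquad
r=\frac{a_2}{\phi a_1}\in(0,1].$$

Passing to a subsequence, assume that $r\to r_0\in[0,1]$. All limits below are uniform for $\zeta$ in compact subsets of $\operatorname{Re}\zeta>0$.

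Expanding (3.10) gives

$$\Delta W(s)\Delta=X+Y-g\,\xi_1\xi_2^{\mathrm T},\qquad g=\frac{(s-1)b}{\sqrt{a_1a_2}},$$

where

$$X=\Delta\Big[I\otimes\operatorname{diag}(a_1+s,\;a_2+\phi s)-i\beta S\otimes Z-\frac{i\chi b}\phi T\otimes e_1e_1^{\mathrm T}\Big]\Delta,$$

$$Y=-\frac{\beta L_1}{\sqrt{a_1a_2}}-\frac{(s-1-i\chi)b}{\phi a_1}T\otimes e_1e_1^{\mathrm T}+\frac{gb}{2\phi}T\otimes e_1e_2^{\mathrm T}.$$

By (3.12) and (3.13), $g\to2it$ and $\|Y\|\to0$. The Hermitian part of $X$ is

$$I\otimes\operatorname{diag}(1+r\operatorname{Re}\zeta,\;1+\operatorname{Re}\zeta)-\frac\beta2\Delta(T\otimes Z)\Delta.$$

Since $\|\Delta\|^2=\nu$ and $\|T\otimes Z\|\le1$, its eigenvalues are at least $1-\omega/2>0$. Thus, for large $n$, $(X+Y)^{-1}$ is analytic in $\zeta$ and uniformly bounded.

By (3.12),

$$\beta\kappa Z=\begin{pmatrix}\chi&-t\sqrt{a_1a_2}\\-t\sqrt{a_1a_2}&\phi\chi\end{pmatrix}.$$

Together with (3.11), this shows that for every $u\in\mathbb C^2$,

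$$\|X(\xi\otimes u)-\xi\otimes X_0u\|\le\nu(\beta+2\chi)\delta\|u\|,\qquad
X_0=\begin{pmatrix}1+r\zeta&it\\it&1+\zeta\end{pmatrix}.$$

The Hermitian part of $X_0$ is at least $I$, so $\|X_0^{-1}\|\le1$. Taking $u=X_0^{-1}e_1$ and using (3.13), we obtain

$$\xi_2^{\mathrm T}(X+Y)^{-1}\xi_1=e_2^{\mathrm T}X_0^{-1}e_1+o(1)\longrightarrow\frac{-it}{Q(\zeta)+t^2},$$

where $Q(\zeta)=(1+r_0\zeta)(1+\zeta)$. The rank-one determinant formula now gives

$$\frac{\det(\Delta W(s)\Delta)}{\det(X+Y)}
=1-g\,\xi_2^{\mathrm T}(X+Y)^{-1}\xi_1
\longrightarrow\frac{Q(\zeta)-t^2}{Q(\zeta)+t^2}.$$

Since $Q(0)=1<t^2$, the limit has a real zero $\zeta_0>0$, and it is not identically zero. By Hurwitz's theorem, for large $n$ the determinant of $W(s)$ vanishes at some $\zeta$ near $\zeta_0$. There $\operatorname{Re}s>0$, and Step 1 completes the proof. □

The following corollaries hold for each of the SMAOR and MAOR methods, with $\Phi=\phi D$ and with $\nu>0$ and $0<\omega<2$ fixed.

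**Corollary 3.1.** *Fix $\phi\ge1$ and $0\le\psi<\min(1,p-1)$. Let $\varepsilon_n$ be the supremum of all $\varepsilon<1-\psi$ for which the method converges on $\mathcal P_n(\varepsilon,\psi)$. Then*

$$\nu(p-h)(1-\psi)\le\liminf_{n\to\infty}\frac{\omega\varepsilon_n^2\ln n}{2\pi}
\le\limsup_{n\to\infty}\frac{\omega\varepsilon_n^2\ln n}{2\pi}\le\phi\sqrt{1+\nu(\phi-1)}.$$

*In particular, for the LCP with $\Phi=D$,*

$$\varepsilon_n\sim\sqrt{\frac{2\pi}{\omega\ln n}}.$$

*Proof.* Take $\varepsilon^2=2\pi c/(\omega\ln n)$. By (3.8), the left side of (3.2) is at most $2c/\nu+o(1)$, and the right side is at least $2(p-h)(1-\psi)-o(1)$. This gives the lower bound. The classes increase with $\varepsilon$ and $\psi$, so the upper bound follows from Theorem 3.3 on letting $\alpha\downarrow1$. For $\phi=1$ and $\psi=0$, both bounds equal $1$. □

**Corollary 3.2.** *Fix $\varepsilon>0$ and $\psi\ge0$ with $\varepsilon+\psi<1$. Let $\phi_n$ be the infimum of all $\phi\ge1$ for which the method converges on $\mathcal P_n(\varepsilon,\psi)$. Then*

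$$\frac{\omega\varepsilon^2}{2\pi\sqrt\nu}\le\liminf_{n\to\infty}\frac{\phi_n^{3/2}}{\ln n}
\le\limsup_{n\to\infty}\frac{\phi_n^{3/2}}{\ln n}
\le\frac{\omega\varepsilon(\varepsilon+\psi)}{2\pi\sqrt{\nu(1-\omega\varepsilon/2)}}.$$

*Proof.* If $c$ is below the first constant, then for some $\alpha>1$ and all large $n$, (3.9) holds throughout $1\le\phi\le(c\ln n)^{2/3}$. If $c$ is above the last constant, then (3.8) gives (3.4) at $\phi=(c\ln n)^{2/3}$ for all large $n$. □

For SMGS and the LCP, this determines $\phi_n$ asymptotically within the factor $(1-\varepsilon/2)^{-1/3}<1.26$. The uniform form of (1.2) is as follows.

**Corollary 3.3.** *There are constants $c_1,c_2>0$, depending only on $\nu$ and $\omega$, with the following property. For all $n\ge2$, $\phi\ge1$ and $0<\varepsilon<1$, the method converges on $\mathcal P_n(\varepsilon,0)$ if $\varepsilon^2\ln n\le c_1\phi^{3/2}$, and it does not if $\varepsilon^2\ln n\ge c_2\phi^{3/2}$.*

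*Proof.* Since $\Lambda_n\le2\ln n$, the first inequality gives

$$\varepsilon\|\phi I+F\|\le\varepsilon p+2\beta c_1\phi^{3/2}.$$

For $\phi>2$, the right side of (3.4) is at least $2(\phi-2)\sqrt{\phi(1-\omega/2)/\nu}$. Hence there is a $\phi_0$ such that (3.4) holds for all $\phi\ge\phi_0$ and all sufficiently small $c_1$.

For $\phi\le\phi_0$, both $\varepsilon$ and the left side of (3.2) tend to zero uniformly as $c_1\to0$. The lower bound for its right side given by (3.8) tends to $2/\nu$. So Theorem 3.1 applies once $c_1$ is small.

Finally, for large $c_2$, the second inequality implies both (3.9) with $\alpha=2$ and $n\ge n_0$. □

The triangular part of the splitting is essential for the failure. For $\omega=0$ and $\nu=\phi=1$, the SMMS iteration is $z\mapsto(Ez-\varphi(z))_+$, a contraction with factor $\varepsilon+\psi$ for every $n$.

The ordering also matters. By [12, Theorem 3], every Hermitian $E$ has a simultaneous permutation of rows and columns for which $\|L\|\le C\|E\|$, with an absolute constant $C$. In such an ordering, Theorems 3.1 and 3.2 give conditions independent of $n$.

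## 4. Examples

These examples evaluate the convergence conditions directly; they are not computer experiments. We take $\nu=\omega=1$ and $D=I$.

**Example 4.1.** *We compare Corollary 3.1 with the conditions of [4], for $\phi=1$ and $\psi=0$.*

The weakest hypotheses in [4, Theorems 3.1 and 3.2] become

$$\rho\big(|(2I-L)^{-1}|\,(|L^{\mathrm T}|+|E|)\big)<1
\qquad\text{and}\qquad
\|(2I-L)^{-1}\|\,(\|L\|+\|E\|)<1.$$

The diagonal of $(2I-L)^{-1}$ is $\frac12I$, and $\rho(|E|)\ge\|L\|$. Each condition therefore forces $\|L\|<2$. The $H_+$ hypothesis forces $\|L\|<1$.

Let $E$ be the real form of $\varepsilon T$ from Step 2 above, padded with zeros. By (3.11), $\|L\|\ge\varepsilon(\kappa-\delta)$. These conditions thus cover $\mathcal P_n(\varepsilon,0)$ only if $\varepsilon\le(2\pi+o(1))/\ln n$. The true threshold is asymptotic to the square root of this number.

**Example 4.2.** *We give guarantees for finite $n$, valid for both SMGS and MGS.*

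Since $(pI-L)^{\mathrm T}(pI-L)=p^2I-pE+L^{\mathrm T}L$, we have

$$\|\phi I+F\|^2\le p^2+p\varepsilon+\varepsilon^2\Lambda_n^2.$$

For the LCP with $\Phi=D$, Theorem 3.1 therefore applies when

$$\varepsilon\sqrt{4+2\varepsilon+\varepsilon^2\Lambda_n^2}<2(1-\varepsilon).$$

Table 1 lists values that satisfy this inequality.

**Table 1.** Jacobi spectral radii that guarantee convergence for the LCP with $\Phi=D$.

| Order $n$ at most | $10^3$ | $10^6$ | $10^9$ |
|---|---|---|---|
| Upper bound for $\Lambda_n$ | 3.34 | 5.54 | 7.74 |
| Admissible $\varepsilon$ | 0.43 | 0.39 | 0.36 |

For $\phi>2$, Theorem 3.2 covers every class with $\varepsilon+\psi<1$ as soon as

$$(\phi+1)(\phi+2)+\Lambda_n^2\le2\phi(\phi-2)^2.$$

Hence $\Phi=5D$ suffices for $n\le10^7$, and $\Phi=6D$ suffices for $n\le10^{14}$. No $H_+$ hypothesis is needed, and $\varepsilon+\psi$ may be arbitrarily close to $1$.

## 5. Concluding remarks

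For symmetric problems and a fixed $\Phi=\phi D$ with $\phi\ge1$, no positive bound on the Jacobi spectral radius guarantees convergence of SMGS or MGS in all dimensions. For the LCP with Jacobi spectral radius below $1$, the boundary is $\varepsilon^2\ln n\asymp\phi^{3/2}$, with the exact asymptotic constant $2\pi$ when $\Phi=D$. A fixed diagonal nonlinearity within the ranges of Corollaries 3.1 and 3.2 does not change the orders in $n$.

The counterexamples are asymptotic, and we have not determined the smallest order at which failure occurs. The exact constants for $\phi>1$ or $\psi>0$ also remain open.
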